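# The Exact Minimax Disturbance Gain of Online Linear Quadratic Control with Limited Prediction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online control of a known linear system with time varying LQR costs, when the controller previews $N_c\ge2$ cost functions and $N_w$ disturbances, $1\le N_w\le N_c$. We adopt the assumption of Muthirayan, Kalathil and Khargonekar, imposed on windows of every length: the stage cost is at least $\underline\alpha\|x\|^2$, and the optimal cost-to-go is at most $\overline\alpha\|x\|^2+\overline\gamma^2\sum_t\|w_t\|^2$. With $\beta=\underline\alpha/\overline\alpha<1$ and a common preview $N>4/\beta^3$, they obtained the gain $(2/\beta+O(1/N))\overline\gamma^2$ for general costs. For LQR costs, we determine exactly the best gain that can be guaranteed over all plants. It is given by a semidefinite program in one matrix of order $2N_c+1$, and the matching lower bound uses a plant with $N_c+2$ states and two cost functions. When $\overline\alpha>\overline\gamma^2$, we solve the program asymptotically. With equal previews, the relative excess over $\overline\gamma^2$ is $\exp(-\kappa2^N+O(\log N))$ for an explicit $\kappa>0$. With $N_w=o(N_c)$, it is asymptotic to an explicit function of $N_w$ divided by $N_c^2$. The upper bounds prove that policies exist and do not supply an efficient algorithm.

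## I. Introduction

A controller with short forecasts must commit to inputs whose merit depends on costs and disturbances that it has not yet seen. Robust control measures the outcome by the *disturbance gain*, the worst ratio of accumulated cost to disturbance energy. Classical $\mathcal H_\infty$ theory finds the optimal gain when all the costs are known in advance. In online control they are revealed gradually.

Muthirayan, Kalathil and Khargonekar [1] asked how the achievable gain depends on the cost preview $N_c$ and the disturbance preview $N_w$. Their model has three constants $\underline\alpha,\overline\alpha,\overline\gamma$, and it places no bound on the dimension or on the system matrices. For $N_c=N_w=N>4/\beta^3$, they showed that a receding horizon controller which replans every $N/2$ steps has gain at most $(2/\beta+O(1/N))\overline\gamma^2$. They gave no lower bound for online policies.

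In this work we ask: *what is the best guarantee that these constants allow, over all online policies? How do the two previews differ in value?* We answer both questions for time varying LQR costs, the leading example in [1].

### A. Main Contribution

We show that the minimax gain is given exactly by a small semidefinite program, for all values of the constants and all $N_c\ge2$, $1\le N_w\le N_c$ (Theorem 4). The cost-to-go assumption is imposed on windows of every length, and the worst case is taken over all plants. The hard examples have a simple form: a delay line and one scalar mode, coupled only through an entry of the input weight whose sign changes with time.

The characterization has three explicit consequences.

1. A cost preview $N_c\ge1+3/\beta$ gives gain at most $2\overline\gamma^2$, even with $N_w=1$. No finite gain can be guaranteed if $20N_c\le\min\{1/\beta,\overline\gamma/\sqrt{\underline\alpha}\}$.
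2. If $\overline\alpha>\overline\gamma^2$ and the previews are equal, the excess over $\overline\gamma^2$ is always positive and decays *doubly exponentially*. We find the exact exponent.
3. If $\overline\alpha>\overline\gamma^2$ and $N_w$ is fixed, the excess decays only as $N_c^{-2}$. We find the exact leading constant for every $N_w$.

### B. Comparison to Relevant Literature

The closest works are [1] and its nonlinear companion [2]. They cover more general costs and give explicit controllers, but their bounds do not approach $\overline\gamma^2$ as the preview grows.

For well conditioned problems, predictive control has dynamic regret or excess competitive ratio that decays exponentially in the preview [3], [4]. The constants there depend on bounds for the plant and the weights, and the results do not identify the minimax gain. For a fixed plant and a fixed cost, Liu and Seiler [5] prove that the $\mathcal H_\infty$ gain with disturbance preview converges to the noncausal gain. Uncertainty about future costs does not arise in that setting.

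### C. Notations

The Euclidean norm is $\|\cdot\|$. For a symmetric matrix $M$, possibly indefinite, we write $\|z\|_M^2=z^\top Mz$. The semidefinite order is $\succeq$. A sequence $(a_1,\dots,a_t)$ is written $a_{1:t}$, and $a_+=\max\{a,0\}$. Constants in $O(\cdot)$ depend only on $\underline\alpha,\overline\alpha,\overline\gamma$.

## II. Problem Preliminaries

The system and the costs are
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad x_1=0,\qquad c_t(x,u)=\|x\|_{Q_t}^2+\|u\|_{R_t}^2 .$$
A policy selects $u_t=\pi_t(c_{1:t+N_c-1},w_{1:t+N_w-1})$, where indices beyond the horizon $T$ are omitted. Past states and inputs are functions of this information. The total cost is $J=\sum_{t=1}^Tc_t(x_t,u_t)$. Throughout, $N_c\ge2$ and $1\le N_w\le N_c$.

Fix $0<\underline\alpha<\overline\alpha$ and $\overline\gamma>0$, and let $\beta=\underline\alpha/\overline\alpha$. Let $V_t(x,w)$ be the least cost over the times $t,\dots,T$, starting from $x_t=x$, with the disturbances known.

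**Assumption 1.** For every $t\le T$:

(i) $Q_t\succeq\underline\alpha I$ and $R_t\succ0$;

(ii) $V_t(x,w)\le\overline\alpha\|x\|^2+\overline\gamma^2\sum_{s=t}^T\|w_s\|^2$ for all $x,w$.

We call such cost sequences *admissible*. Since costs are nonnegative, (ii) implies the same bound on every shorter window. This is therefore Assumption 2 of [1], with $\sigma(x)=\|x\|^2$, for all window lengths. In [1] the bound is written only for windows of length $N$. Our hard examples satisfy both versions, while our upper bounds use the version above. Bounding the disturbances, as in [1], changes nothing, because our examples can be rescaled.

The quantities of interest are the minimax gain and its relative excess:
$$\Gamma(N_c,N_w)=\sup_{A,B,T}\ \inf_\pi\ \sup_{c\text{ admissible},\ w\ne0}\frac{J}{\sum_t\|w_t\|^2},\qquad \rho(N_c,N_w)=\frac{\Gamma(N_c,N_w)}{\overline\gamma^2}-1 .$$
The outer supremum ranges over all dimensions, plants and horizons for which an admissible sequence exists. The policy may depend on $A,B,T$ and the three constants.

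### A. The Classical $\mathcal H_\infty$ Problem

The case $N_c\ge T$, $N_w=1$ is the full information $\mathcal H_\infty$ problem [6]. Under Assumption 1 its optimal gain is at most $\overline\gamma^2$. This also follows by letting $N_c\to\infty$ in the upper bound of Theorem 3. Thus $\rho$ measures the loss relative to the classical guarantee.

## III. Related Works

*Receding horizon control.* Grüne [7] bounds the worst case performance of a given receding horizon scheme by an optimization problem whose size does not depend on the state dimension. Grüne, Pannek, Seehafer and Worthmann [8] show that, without disturbances, a suitable replanning interval makes the stabilizing horizon grow linearly in the controllability constant. Theorem 1 has the same order. Our program differs in that it optimizes over all policies.

*Control with look-ahead.* Essick, Lee and Dullerud [9] give convex synthesis conditions for a specified finite family of modes with a preview of the switching signal. Lin, Goel and Wierman [10] obtain competitive ratio $1+O(1/N)$ for online optimization with movement costs.

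*Techniques.* Our proof combines several known ideas.

- Describing a dimension-free worst case by a Gram matrix is the method of performance estimation [11], [12], recently applied to finite horizon LQR in [13].
- Passing from an adversary to a distribution by the minimax theorem is standard in online learning [14].
- The tail inequalities in Lemma 4 are of the kind that appear in Arveson's interpolation theorem [15].
- The vector weights in the upper bound are modeled on the IMS localization formula [16]. Here they are indexed by the age of a piece of information.

## IV. Online Robust Control: Main Results

We first identify the order of the preview needed for a finite gain.

**Theorem 1.** *(i) If $N_c\ge1+3/\beta$, then $\Gamma(N_c,N_w)\le2\overline\gamma^2$. (ii) If $20N_c\le\min\{1/\beta,\ \overline\gamma/\sqrt{\underline\alpha}\}$, then $\Gamma(N_c,N_w)=\infty$.*

Long previews are governed by one scalar recursion. For $\theta>0$, define $\Psi_\theta:[0,\pi/2]\to[0,\pi/2]$ by
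$$\tan\frac{\Psi_\theta(\phi)}2=\frac{1-\cos\phi}{\theta+\sqrt{\theta^2+\sin^2\phi}} .$$
Define $\tau>0$ and the angles $\phi_j$ by
$$\tau^2=\frac{\underline\alpha}{(1-\beta)\overline\gamma^2},\qquad\phi_0=\arccos\sqrt\beta,\qquad\phi_{j+1}=\Psi_\tau(\phi_j).$$

**Theorem 2.** *Suppose $\overline\alpha>\overline\gamma^2$. There are constants $C_1,C_2>0$ such that, for all large $N$,*
$$C_1\phi_{N-1}^2/N^2\le\rho(N,N)\le C_2\phi_{N-1}^2 .$$
*Consequently, with $\kappa=\lim_j2^{-j}\ln(1/\phi_j)\in(0,\infty)$,*
$$\rho(N,N)=\exp\big(-\kappa2^N+O(\log N)\big).$$

**Theorem 3.** *Suppose $\overline\alpha>\overline\gamma^2$. If $N_c\to\infty$ and $N_w/N_c\to0$, then*
$$\rho(N_c,N_w)=(1+o(1))\left(\frac{\phi_{N_w-1}}{\tau N_c}\right)^2 .$$

The upper bounds in Theorems 2 and 3 hold without the condition $\overline\alpha>\overline\gamma^2$. The proofs are in Section V.

**Remark 1.** The constant in Theorem 3 has a simple limit. Let $L=\overline\gamma/\sqrt{\underline\alpha}\to\infty$, with $\overline\alpha>\overline\gamma^2$ and $N_w/L\to s$. Then $\beta\to0$ and $\tau L\to1$. By Lemma 1(b), each step lowers $\phi_j$ by $(1+o(1))/L$ while $\phi_j$ stays away from zero. Hence
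$$\phi_{N_w-1}^2\longrightarrow(\pi/2-s)_+^2 .$$
In this limit, a disturbance preview of $\frac\pi2L$ steps is exactly what removes the leading loss caused by limited cost preview.

**Remark 2.** The hard plants depend on the previews. Neither $\|A\|$ nor the conditioning of $R_t$ is bounded, as the assumptions of [1] permit. The lower bounds thus limit guarantees stated in terms of $\underline\alpha,\overline\alpha,\overline\gamma$. A particular plant may do better.

## V. Detailed Analysis

We now give the complete characterization. Write
$$N=N_c,\qquad p=N_w-1,\qquad g=\underline\alpha/\overline\gamma^2=(1-\beta)\tau^2 .$$
The condition $\overline\alpha>\overline\gamma^2$ reads $g>\beta$. For $h\ge0$, let $h_j=0$ if $j<p$, and $h_j=h$ if $j\ge p$.

Consider vectors $v_0,\dots,v_{N-1}$ and $\hat v_{-1},\dots,\hat v_{N-1}$ in a Euclidean space. Set
$$v_{-1}=0,\qquad v_N=v_{N-1},\qquad b_j=\beta\|\hat v_j\|^2+(g-\beta)\|v_j\|^2-h_j .$$
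Call $h$ *feasible* if the vectors can be chosen so that, for $0\le j\le N-1$ and all real $z_i,r,s$,
$$\Big\|\sum_{i=-1}^{N-1}z_iv_i\Big\|^2\le\Big\|\sum_{i=-1}^{N-1}z_i\hat v_i\Big\|^2,\tag{P1}$$
$$\|v_j\|^2\le1,\tag{P2}$$
$$\|\hat v_{-1}-v_0\|^2\le\beta\|\hat v_{-1}\|^2,\tag{P3}$$
$$\|r\hat v_j-sv_{j+1}\|^2\le(r-s)^2+b_jr^2.\tag{P4}$$
These are linear matrix inequalities in $h$ and the Gram matrix of the $2N+1$ vectors. Zero vectors show that $h=0$ is feasible. Let $h^\star$ be the supremum of the feasible values.

**Theorem 4.** *For all $0<\underline\alpha<\overline\alpha$, $\overline\gamma>0$, $N_c\ge2$ and $1\le N_w\le N_c$,*
$$\Gamma(N_c,N_w)=\underline\alpha/h^\star,$$
*with value $\infty$ if $h^\star=0$. Moreover, for each $h>h^\star$ there are a plant with $N_c+2$ states and $B=I$, and two matrices $R_+,R_-$, such that:*

- *every cost sequence with $Q_t=\underline\alpha I$ and $R_t\in\{R_+,R_-\}$ is admissible;*
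- *for large $T$, every policy has gain greater than $\underline\alpha/h$ on one of these sequences.*

The proof is in the Appendix. We derive Theorems 1–3 from it.

Two facts about feasible vectors will be used repeatedly. First, by (P1) there is a linear contraction $P$ with
$$P\hat v_j=v_j\quad(-1\le j\le N-1).$$
Second, by (P3), either $v_0=0$ or the sine of the angle between $v_0$ and $\hat v_{-1}$ is at most $\sqrt\beta$. Since $P\hat v_{-1}=0$,
$$\|Pv_0\|\le\sqrt\beta\,\|v_0\|.\tag{1}$$
We write $d_j=\hat v_j-v_{j+1}$, and abbreviate $v_{N-1},\hat v_{N-1},d_{N-1}$ to $v,\hat v,d$. In the constructions below, $o,e_0,\dots,e_N$ are orthonormal vectors.

### A. Proof of Theorem 1

(i) Let $\eta=\phi_0/(N-1)$, $\theta=\tan\eta$ and $\psi_j=\phi_0-j\eta$. Then $\theta\le\tan(\pi\beta/6)\le\beta/\sqrt3$. Start with
$$v_j=\cos\psi_j\,o+\sin\psi_j\,e_j,\qquad\hat v_{-1}=e_0/\sqrt{1-\beta},\qquad\hat v_{N-1}=o+\theta e_N,$$
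$$\hat v_j=\sec\eta\,(\cos\psi_j\,o+\sin\psi_j\,e_{j+1})\quad(0\le j\le N-2).$$
Conditions (P2) and (P3) hold. For $j\ge0$ we have $\langle\hat v_j,v_{j+1}\rangle=1$ and $\|\hat v_j\|^2=1+\theta^2$. With $y=\sum_{j=0}^{N-2}z_j\cos\psi_j$, the right side of (P1) exceeds the left by at least
$$\theta^2(y^2+z_{N-1}^2)+2(\sec\eta-1)\,yz_{N-1}.$$
This is nonnegative because $0\le\sec\eta-1\le\theta^2$.

Now divide every vector by $\sqrt2$, and further multiply each $\hat v_j$, $j\ge0$, by $\zeta=1+\beta/2$. This preserves (P1)–(P3). It suffices to check (P4) at $r=1$, where
$$\|\hat v_j-sv_{j+1}\|^2=\tfrac12(\zeta-s)^2+\tfrac12\zeta^2\theta^2\le(1-s)^2+\tfrac14\beta^2+\tfrac12\zeta^2\theta^2 .$$
So (P4) holds whenever
$$h\le\tfrac12g+\tfrac12\beta(\zeta^2-1)-\tfrac14\beta^2-\tfrac12(1-\beta)\zeta^2\theta^2 .$$
Since $\zeta^2-1\ge\beta$ and $(1-\beta)\zeta^2\le1$, the right side is at least $g/2$. Hence $\Gamma\le2\overline\gamma^2$.

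(ii) The hypothesis gives $N\beta\le1/20$, $N^2g\le1/400$ and $\beta\le1/40$. Suppose some $h>0$ is feasible. Taking $r=s=1$ in (P4) gives $\|d_j\|^2\le b_j$. For $j=N-1$, this shows that the $v_j$ cannot all vanish.

Discard the terms $-h_j$. The inequalities we use are then homogeneous, so we may rescale to $\max_j\|v_j\|=1$. Expanding $\hat v_j=v_{j+1}+d_j$ gives
$$(1-\beta)\|d_j\|^2\le\beta(\|v_{j+1}\|^2-\|v_j\|^2)+2\beta\|d_j\|+g.\tag{2}$$
Let $S=\sum_{j=0}^{N-1}\|d_j\|$. Summing (2) and using Cauchy–Schwarz yields $(1-\beta)S^2\le N\beta(1+2S)+N^2g$, so $S\le0.3$. The case $j=N-1$ of (2) yields $N\|d\|\le0.15$.

We now combine three estimates.

- Since $\|v_j\|\le\|\hat v_j\|\le\|v_{j+1}\|+\|d_j\|$, we have $1\le\|v\|+S$.
- Since $v-Pv=Pd$, we have $\|v\|\le\|P^Nv\|+N\|d\|$.
- Since $Pv_{j+1}=v_j-Pd_j$, inequality (1) gives $\|P^Nv\|\le\sqrt\beta+S$.

Together they give $1\le\sqrt\beta+2S+N\|d\|\le0.91$, a contradiction. Thus $h^\star=0$. ∎

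### B. Three Lemmas

**Lemma 1.** *(a) For $\phi,\phi'\in[0,\pi/2]$, the inequality*
$$1-\cos\phi\cos\phi'\le\sin\phi'\sqrt{\theta^2+\sin^2\phi}\tag{3}$$
*implies $\phi'\ge\Psi_\theta(\phi)$. It holds with equality at $\phi'=\Psi_\theta(\phi)$.*

*(b) For $\phi>0$, in the coordinate $\ell=-\ln\tan(\phi/2)$, the map $\Psi_\theta$ is $\ell\mapsto\ell+\delta$, where $\sinh\delta=\theta\cosh\ell$. The map is increasing, and*
$$\theta e^{-\delta}\le\phi-\Psi_\theta(\phi)\le\theta .$$

*(c) $\ln(1/\phi_j)=\kappa2^j+O(1)$ for some $\kappa\in(0,\infty)$.*

*Proof.* With $z=\tan(\phi'/2)$, inequality (3) becomes
$$(1+\cos\phi)z^2-2z\sqrt{\theta^2+\sin^2\phi}+1-\cos\phi\le0 .$$
The smaller root is $\tan(\Psi_\theta(\phi)/2)$, which proves (a).

The formula in (b) follows from $1-\cos\phi=\tan(\phi/2)\sin\phi$ and $\sin\phi=1/\cosh\ell$, and it shows monotonicity. The decrease in $\phi$ equals $\int_0^\delta ds/\cosh(\ell+s)$. This lies between $(1-e^{-\delta})/\cosh\ell\ge\theta e^{-\delta}$ and $\delta/\cosh\ell\le\theta$.

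For (c), let $\ell_j$ be the coordinate of $\phi_j$. The sequence $\ell_{j+1}-2\ell_j=\operatorname{arsinh}(\tau\cosh\ell_j)-\ell_j$ is bounded. Hence $\ell_j=\kappa2^j+O(1)$ for a finite $\kappa$. Since $\ell_j\ge j\operatorname{arsinh}\tau\to\infty$, we have $\kappa>0$. ∎

The next lemma constructs feasible points.

**Lemma 2.** *Let $0<\theta<\tau$. Put $\theta_j=\tau$ for $j<p$ and $\theta_j=\theta$ for $j\ge p$. Let $\psi_0=\phi_0$, $\psi_{j+1}=\Psi_{\theta_j}(\psi_j)$ and $\Delta=1-\cos\psi_{N-2}$. If*
$$\Delta^2\sum_{0\le j\le N-1,\ j\ne N-2}\theta_j^{-2}\le\theta_{N-2}^2,\tag{4}$$
*then $h=g-(1-\beta)\theta^2$ is feasible.*

*Proof.* Take $v_j=\cos\psi_j\,o+\sin\psi_j\,e_j$ for $0\le j\le N-2$, and $v_{N-1}=o$. Take $\hat v_{-1}=e_0/\sqrt{1-\beta}$ and
$$\hat v_j=\begin{cases}\cos\psi_j\,o+\sqrt{\theta_j^2+\sin^2\psi_j}\;e_{j+1},&0\le j\le N-3,\\ o+\theta_je_{j+1},&j=N-2,\ N-1.\end{cases}$$
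Conditions (P2) and (P3) hold. For $j\ge0$, Lemma 1(a) gives $\langle\hat v_j,v_{j+1}\rangle=1$. Also $\|\hat v_j\|^2=1+\theta_j^2$ and $b_j=\theta_j^2$. So (P4) holds with equality.

For (P1), subtract the Gram matrix of the $v_j$ from that of the $\hat v_j$. The index $-1$ forms a separate positive block. The other diagonal entries are $\theta_j^2$. Off-diagonal entries occur only in row and column $N-2$, and they lie in $[0,\Delta]$. By the Schur complement, (4) makes the difference positive semidefinite. ∎

The last lemma shows that no feasible point does much better.

**Lemma 3.** *Suppose $g>\beta$. Every feasible $h$ has the form $g-(1-\beta)\theta^2$ with $\theta\ge0$. There is a constant $C$ such that, for all large $N$ and all $N_w\le N$,*
$$\theta\ge\frac{\phi_p}{N\big(1+C\sqrt{N_w/N}\big)} .$$

*Proof.* Let $\mu_j=1-\|v_j\|^2\ge0$ and $\nu_j=\|\hat v_j\|^2-\|v_j\|^2\ge0$. Taking $(r,s)=(1,1-y)$ in (P4) and expanding gives
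$$(1-y)\|d_j\|^2+(y-\beta)\nu_j+(g-y)\mu_j+y(1-y)\mu_{j+1}\le g-h_j .$$
For $j\ge p$, use first $y=\beta$ and then $y=1$. We obtain $h\le g$ and
$$\|d_j\|\le\theta,\qquad\mu_j=O(\theta^2),\qquad\nu_j=O(\theta^2)\qquad(j\ge p).\tag{5}$$
We may assume $\theta<\phi_p/N$, since otherwise the claim holds. In particular $\theta=O(1/N)$.

*Step 1: the indices up to $p$.* Define $\omega_j\in[0,\pi/2]$ by $\cos\omega_j=\|P^{j+1}v_j\|$. We claim that $\omega_j\ge\phi_j$ for $j\le p$. The case $j=0$ follows from (1).

Let $j<p$ and $s>0$. Split the squared norm into the two nonnegative forms $\|P^{j+2}z\|^2$ and $\|z\|^2-\|P^{j+2}z\|^2$. Apply the triangle inequality in the first. In the second, apply the inequality $\|a-b\|^2-\beta\|a\|^2\ge-\frac\beta{1-\beta}\|b\|^2$. Using (P2), we get
$$\|\hat v_j-sv_{j+1}\|^2-\beta\|\hat v_j\|^2\ge(\cos\omega_j-s\cos\omega_{j+1})^2-\beta\cos^2\omega_j-\frac{\beta s^2}{1-\beta}\sin^2\omega_{j+1}.$$
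By (P4), (P2) and $g>\beta$, the left side is at most $(1-s)^2+g-\beta$. Rearranging,
$$2s(1-\cos\omega_j\cos\omega_{j+1})\le(1-\beta)(\tau^2+\sin^2\omega_j)+\frac{s^2}{1-\beta}\sin^2\omega_{j+1}.$$
Divide by $2s$ and take the infimum over $s$. The result is (3) for the pair $(\omega_j,\omega_{j+1})$ with parameter $\tau$. By Lemma 1, $\omega_{j+1}\ge\Psi_\tau(\omega_j)\ge\phi_{j+1}$, which proves the claim.

*Step 2: the indices from $p$ to $N-1$.* For $j\ge p$ and $z\ne0$, define
$$[z]_j^2=\|P^{j-p}z\|^2-\|P^{j+1}z\|^2,\qquad F_j(z)=\min\Big\{\phi_p,\ \arcsin\frac{[z]_j}{\|z\|}\Big\}.$$
The map $z\mapsto\big([z]_j,\sqrt{\|z\|^2-[z]_j^2}\big)$ preserves norms and does not increase distances. Hence $|F_j(z)-F_j(z')|$ is at most the angle between $z$ and $z'$. Also, $\min\{\phi_p,\arcsin(\cdot)\}$ is $\beta^{-1/2}$-Lipschitz, because $\phi_p\le\phi_0$.

We have $[\hat v_j]_{j+1}=[v_j]_j$. By (5), both $\|v_j\|$ and $\|\hat v_j\|$ equal $1+O(\theta^2)$, and the angle between $\hat v_j$ and $v_{j+1}$ is at most $\theta+O(\theta^2)$. Therefore
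$$F_j(v_j)\le F_{j+1}(v_{j+1})+\theta+O(\theta^2)\qquad(p\le j\le N-2).$$
Step 1 gives $[v_p]_p^2\ge\sin^2\phi_p-\mu_p$, so $F_p(v_p)\ge\phi_p-O(\theta)$. Summing over $j$, and using $N\theta^2=O(\theta)$, we obtain
$$\phi_p\le N\theta+O(\theta)+O([v]_{N-1}).\tag{6}$$

*Step 3: the last vector.* Let $D=(I-P^\top P)^{1/2}$. By induction,
$$P^kv=\hat v-\sum_{i=0}^kP^id .$$
Moreover $\|D\hat v\|^2=\nu_{N-1}=O(\theta^2)$, and telescoping gives $\sum_{i\ge0}\|DP^id\|^2\le\|d\|^2\le\theta^2$. By Cauchy–Schwarz, $\|DP^kv\|=O(\theta\sqrt N)$ for $k<N$. Hence
$$[v]_{N-1}^2=\sum_{k=N-1-p}^{N-1}\|DP^kv\|^2=O(N_wN\theta^2).$$
Substituting this in (6) proves the lemma. ∎

### C. Proof of Theorems 2 and 3

A value $h=g-(1-\beta)\theta^2>0$ corresponds to the relative excess
$$g/h-1=\theta^2/(\tau^2-\theta^2).\tag{7}$$
Both lower bounds therefore follow from Theorem 4 and Lemma 3. The upper bounds come from Lemma 2, which does not require $g>\beta$.

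For Theorem 2 we have $p=N-1$, so $\theta_j=\tau$ for $j\le N-2$. The definition of $\Psi_\tau$ gives
$$\Delta=1-\cos\phi_{N-2}\le(1+2\tau)\phi_{N-1}.$$
Take $\theta=\sqrt2\,\Delta/\tau$. By Lemma 1(c), $N\Delta^2\to0$, so (4) holds for large $N$. Then (7) gives $\rho(N,N)\le C_2\phi_{N-1}^2$. The exponential form follows from Lemma 1(c).

For Theorem 3, fix $\eta>0$ and take $\theta=e^{2\eta}\phi_p/N$. Consider the $N-2-p$ steps from $\psi_p=\phi_p$ to $\psi_{N-2}$. By Lemma 1(b), a step with $\delta\le\eta$ lowers the angle by at least $\theta e^{-\eta}$. So there are at most $e^{-\eta}N$ such steps. Every other step raises $\ell$ by more than $\eta$.

Since $p=o(N)$, the total rise in $\ell$ is at least $c_\eta N$ for some $c_\eta>0$ and all large $N$. Thus
$$\Delta\le2\tan^2(\psi_{N-2}/2)\le2\phi_p^2e^{-2c_\eta N}.$$
For large $N$ this gives $N\Delta^2\le\theta^4$, which implies (4). Apply (7) and let $\eta\to0$. ∎

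## VI. Conclusion

For time varying LQR costs under Assumption 1, we have determined the best disturbance gain that can be guaranteed over all plants. In this class, the factor $2/\beta$ of [1] can be replaced by a factor tending to one, and a preview of order $1/\beta$ already gives the factor two. When $\overline\alpha>\overline\gamma^2$, the two previews have very different values. Extending the cost preview alone reduces the excess gain quadratically, while extending both reduces it doubly exponentially. It remains open to attain these limits with an efficient controller that, like the one in [1], does not need to know the constants.

## Appendix: Proof of Theorem 4

Divide the costs by $\underline\alpha$, so that the three constants become $\underline\alpha=1$, $\overline\alpha=1/\beta$ and $\overline\gamma^2=1/g$. Put $K_t=Q_t^{-1}\preceq I$ and $G_t=BR_t^{-1}B^\top$. Every multiplier sequence $\lambda$ below has $\lambda_T=0$.

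### A. Two Dualities

**Lemma 4.** *Given Assumption 1(i), Assumption 1(ii) holds if and only if, for all $t$ and all $\lambda$,*
$$\sum_{s=t}^T\Big(\|\lambda_{s-1}-A^\top\lambda_s\|_{K_s}^2+\|\lambda_s\|_{G_s-gI}^2\Big)\ge\beta\|\lambda_{t-1}\|^2.\tag{8}$$

*Proof.* Let $\mathcal L$ map $(x_{t:T},u_{t:T})$ to $\big(x_t,(x_{s+1}-Ax_s-Bu_s)_{s=t}^{T-1}\big)$, and use the cost as the squared norm on its domain. The map is onto, so $V_t$ is the quadratic form of $(\mathcal L\mathcal L^*)^{-1}$. Assumption 1(ii) says that this matrix is at most $\operatorname{diag}(\beta I,gI,\dots,gI)^{-1}$. Inverting both sides gives (8). ∎

For an admissible sequence, let $\|\lambda_{t-1}\|_{Y_t}^2$ be the minimum of the left side of (8) over $\lambda_t,\dots,\lambda_{T-1}$. Then $Y_t\succeq\beta I$, and for all vectors $q,\lambda$,
$$\|q\|_{Y_t}^2\le\|q-A^\top\lambda\|_{K_t}^2+\|\lambda\|_{G_t+Y_{t+1}-gI}^2.\tag{9}$$
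At $t=T$ we use (9) only with $\lambda=0$.

Next, let $(c,w)$ be random on a finite probability space with a filtration $(\mathcal F_t)_{t\in\mathbb Z}$. Suppose that $c_t$ is $\mathcal F_{t-N+1}$-measurable and $w_t$ is $\mathcal F_{t-p}$-measurable. Write $\mathbb E_t$ for conditional expectation given $\mathcal F_t$. Under any policy, $u_t$ and $x_{t+1}$ are $\mathcal F_t$-measurable.

On all pairs $(x,u)$ with this measurability and $x_1=0$, use the squared norm $\mathbb EJ$, and now define
$$\mathcal L(x,u)=(x_{t+1}-Ax_t-Bu_t)_{t=1}^{T-1}.$$
This map is onto the adapted sequences. Since $N\ge2$, the matrix $Q_t$ is $\mathcal F_{t-1}$-measurable. Summation by parts then gives, for adapted $\lambda$,
$$\mathcal E(\lambda):=\|\mathcal L^*\lambda\|^2=\mathbb E\sum_{t=2}^T\|\lambda_{t-1}-A^\top\mathbb E_{t-1}\lambda_t\|_{K_t}^2+\mathbb E\sum_{t=1}^{T-1}\|\lambda_t\|_{G_t}^2 .$$
By Cauchy–Schwarz, every policy satisfies
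$$\Big(\mathbb E\sum_t\lambda_t^\top w_t\Big)^2\le\mathcal E(\lambda)\,\mathbb EJ.\tag{10}$$

### B. A Feasible Point Gives a Policy

Let $h>0$ be feasible. We first show that, for random admissible costs and every adapted $\lambda$,
$$\mathcal E(\lambda)\ge h\sum_{t=1}^{T-1}\mathbb E\|\mathbb E_{t-p}\lambda_t\|^2.\tag{11}$$

*Step 1: decomposition by age.* Write $\lambda_t=\sum_{j=0}^{N-1}f_t^j$, where
$$f_t^j=(\mathbb E_{t-j}-\mathbb E_{t-j-1})\lambda_t\quad(0\le j\le N-2),\qquad f_t^{N-1}=\mathbb E_{t-N+1}\lambda_t .$$
Define
$$\Lambda_t=\sum_{j\ge0}v_j\otimes f_t^j,\qquad\hat\Lambda_{t-1}=\hat v_{-1}\otimes A^\top f_t^0+\sum_{j\ge0}\hat v_j\otimes f_{t-1}^j .$$
Matrices act on the second tensor factor.

Diagonalize $Y_t-\beta I\succeq0$ and apply (P1). Then apply (9) to each coordinate of the first factor. On every sample path, this gives
$$\begin{aligned}\|\Lambda_{t-1}\|_{Y_t-\beta I}^2&\le\|\hat\Lambda_{t-1}\|_{Y_t-\beta I}^2\\&\le\|\hat\Lambda_{t-1}-A^\top\Lambda_t\|_{K_t}^2-\beta\|\hat\Lambda_{t-1}\|^2+\|\Lambda_t\|_{G_t+Y_{t+1}-gI}^2.\end{aligned}\tag{12}$$
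Since $G_t$ is $\mathcal F_{t-N+1}$-measurable, orthogonality of martingale differences and (P2) give
$$\mathbb E\|\Lambda_t\|_{G_t}^2\le\mathbb E\|\lambda_t\|_{G_t}^2.\tag{13}$$

*Step 2: the term containing $K_t$.* Partition $\{0,\dots,N-1\}$ into the singletons $\{0\},\dots,\{N-3\}$ and the pair $\{N-2,N-1\}$. For a block $\mathcal I$ with least element $i$, put
$$z_{\mathcal I}=\sum_{j\in\mathcal I}f_{t-1}^j-A^\top f_t^{i+1},\qquad Z_{\mathcal I}=v_{i+1}\otimes z_{\mathcal I}+\sum_{j\in\mathcal I}d_j\otimes f_{t-1}^j .$$
Then
$$\lambda_{t-1}-A^\top\mathbb E_{t-1}\lambda_t=\sum_{\mathcal I}z_{\mathcal I},\qquad\hat\Lambda_{t-1}-A^\top\Lambda_t=(\hat v_{-1}-v_0)\otimes A^\top f_t^0+\sum_{\mathcal I}Z_{\mathcal I}.$$
In each decomposition, the term of the pair is $\mathcal F_{t-N+1}$-measurable, as is $K_t$. The other terms are martingale differences at distinct later times. The terms are therefore orthogonal for $\mathbb E\|\cdot\|_{K_t}^2$.

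For a fixed block, consider
$$\mathsf q(a)=\sup_{y\in\mathbb R}\big(\|a+yv_{i+1}\|^2-y^2\big).$$
By (P2), this is a nonnegative quadratic form on the subspace where it is finite. By (P4), $\mathsf q(d_j)\le b_j$ for $j\in\mathcal I$. Diagonalizing $K_t$ and using $0\preceq K_t\preceq I$, we obtain
$$\|Z_{\mathcal I}\|_{K_t}^2\le\|z_{\mathcal I}\|_{K_t}^2+\sum_{j,k\in\mathcal I}\mathsf q(d_j,d_k)\,(f_{t-1}^j)^\top f_{t-1}^k,$$
where $\mathsf q(\cdot,\cdot)$ is the associated bilinear form. The terms with $j\ne k$ have mean zero.

Sum over the blocks, bound the remaining term by (P3), and insert the definition of $b_j$. The result is
$$\begin{aligned}\mathbb E\|\hat\Lambda_{t-1}-A^\top\Lambda_t\|_{K_t}^2\le{}&\mathbb E\|\lambda_{t-1}-A^\top\mathbb E_{t-1}\lambda_t\|_{K_t}^2+\beta\,\mathbb E\|\hat\Lambda_{t-1}\|^2\\&+(g-\beta)\,\mathbb E\|\Lambda_{t-1}\|^2-h\,\mathbb E\|\mathbb E_{t-1-p}\lambda_{t-1}\|^2.\end{aligned}\tag{14}$$

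*Step 3: telescoping.* Let $\Phi_t=\mathbb E\|\Lambda_t\|_{Y_{t+1}-gI}^2$, with $\Phi_T=0$. By (12)–(14), for $2\le t\le T$,
$$\Phi_{t-1}+h\,\mathbb E\|\mathbb E_{t-1-p}\lambda_{t-1}\|^2\le\mathbb E\|\lambda_{t-1}-A^\top\mathbb E_{t-1}\lambda_t\|_{K_t}^2+\mathbb E\|\lambda_t\|_{G_t}^2+\Phi_t .$$
Taking $q=A^\top\lambda$ in (9) shows that $G_1+Y_2-gI\succeq0$. With (13), this gives $0\le\mathbb E\|\lambda_1\|_{G_1}^2+\Phi_1$. Adding all these inequalities proves (11).

*Step 4: a policy for each distribution.* The least norm solution of $\mathcal L(x,u)=w_{1:T-1}$ has the form $\mathcal L^*\lambda$. Since $w_t$ is $\mathcal F_{t-p}$-measurable, (11) gives
$$\mathbb EJ=\mathcal E(\lambda)=\mathbb E\sum_t(\mathbb E_{t-p}\lambda_t)^\top w_t\le\Big(\frac{\mathcal E(\lambda)}h\Big)^{1/2}\Big(\mathbb E\sum_t\|w_t\|^2\Big)^{1/2}.$$
Take $\mathcal F_t$ to be generated by the controller's information, so that adapted inputs are policies. Then every finitely supported distribution on admissible scenarios $(c,w)$ has a policy with
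$$\mathbb E\Big[J-h^{-1}\sum_t\|w_t\|^2\Big]\le0 .$$

*Step 5: one policy for all scenarios.* On a finite set of scenarios, a policy is a finite list of inputs. Each scenario's cost is convex in this list, and the maximum of these costs is coercive. The minimax theorem and Step 4 therefore give a policy satisfying
$$J\le h^{-1}\sum_t\|w_t\|^2\tag{15}$$
on every scenario of the set.

For each possible information state of the controller, fix one scenario that produces it. Since $R_t\succ0$, inequality (15) for that scenario confines the input at that information state to a closed ball. The product of all these balls is compact, and each constraint (15) defines a closed subset of it.

Any finitely many of these subsets intersect. Indeed, adjoin to the given scenarios the fixed scenarios of the information states they visit, and solve the resulting finite problem. Its inputs at the visited states lie in their balls, and all other inputs can be chosen freely. By compactness, one policy satisfies (15) on all scenarios. Hence $\Gamma\le1/h$.

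### C. An Infeasible Value Gives a Hard Plant

Let $h>h^\star$.

*Step 1: multipliers.* Write (P1)–(P4) as $\mathcal A(X)\preceq\mathcal B$. Here $X\succeq0$ is the Gram matrix, $\mathcal A$ is linear, and the block diagonal matrix $\mathcal B$ collects the constant terms.

Let $M_0\succeq0$ be the multiplier that takes (P3) once, each (P4) at $(r,s)=(1,0)$, and each (P2) with a large weight $k$. Then $\langle M_0,\mathcal A(X)\rangle$ equals
$$\|\hat v_{-1}-v_0\|^2-\beta\|\hat v_{-1}\|^2+\sum_{j\ge0}\big[(1-\beta)\|\hat v_j\|^2+(k+\beta-g)\|v_j\|^2\big].$$
For large $k$ this is at least a positive multiple of $\operatorname{tr}X$. It follows that the convex cone $\{\mathcal A(X)+Z:X\succeq0,\ Z\succeq0\}$ is closed.

This cone does not contain $\mathcal B$. Separate the two, and add a small multiple of $M_0$ to the separating functional. We obtain $M\succeq0$ with
$$\langle M,\mathcal B\rangle<0,\qquad\langle M,\mathcal A(X)\rangle>0\quad\text{for all }X\succeq0,\ X\ne0.\tag{16}$$

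Denote the blocks of $M$ by $W\succeq0$ for (P1), $m_j>0$ for (P2), and $r_{-1}^2>0$ for (P3). The $2\times2$ block for the $j$th condition (P4) has a positive upper left entry. It is thus the sum of $(r_j,s_j)^\top(r_j,s_j)$, with $r_j>0$, and a nonnegative multiple of $(0,1)^\top(0,1)$. Condition (P4) at $(0,1)$ is one of the conditions (P2), so we absorb the second part into the weights $m_j$. The first inequality in (16) now reads
$$\sum_{j=0}^{N-1}\big[(r_j-s_j)^2+m_j\big]<h\sum_{j=p}^{N-1}r_j^2.\tag{17}$$

Set $s_{-1}=r_{-1}$, $r_N=r_{N-1}$ and $a_j=s_j/r_{j+1}$. With indices $-1,\dots,N-1$, put
$$Y=\beta I+\operatorname{diag}(r)^{-1}W\operatorname{diag}(r)^{-1}\succeq\beta I .$$
Apply the second inequality in (16) to the scalars $\hat v_j=q(j)/r_j$ and $v_j=\lambda(j)/r_j$, with the conventions $\lambda(-1)=0$ and $\lambda(N)=\lambda(N-1)$. It says that the form
$$\sum_{j=-1}^{N-1}\big(q(j)-a_j\lambda(j+1)\big)^2+\sum_{j=0}^{N-1}\frac{m_j}{r_j^2}\lambda(j)^2+\|\lambda\|_{Y-gI}^2-\|q\|_Y^2\tag{18}$$
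is positive definite.

*Step 2: the plant.* Use the $N+2$ coordinates $-1,0,\dots,N-1,*$. For $\varepsilon>0$, define $A$ by
$$(A^\top\lambda)(j)=\begin{cases}a_j\lambda(j+1),&-1\le j\le N-3,\\ a_{N-2}\lambda(*)/\varepsilon,&j=N-2,\\ a_{N-1}\lambda(N-1),&j=N-1,\\ 0,&j=*.\end{cases}$$
Thus $-1\to0\to\dots\to N-2\to*$ is a delay line, and coordinate $N-1$ is a separate scalar mode. Let $B=Q_t=I$ and $R_\pm=G_\pm^{-1}$, where for $H>0$
$$\|\lambda\|_{G_\pm}^2=\sum_{j=0}^{N-1}\frac{m_j}{r_j^2}\lambda(j)^2+H\Big[\lambda(-1)^2+\big(\lambda(*)\mp\varepsilon\lambda(N-1)\big)^2\Big].$$
Both matrices $G_\pm$ are positive definite.

Extend $Y$ to $\tilde Y=Y\oplus\beta$, and consider the form
$$\|q-A^\top\lambda\|^2+\|\lambda\|_{G_++\tilde Y-gI}^2-\|q\|_{\tilde Y}^2.\tag{19}$$
On the subspace where the bracket multiplying $H$ vanishes, (19) equals (18) plus
$$(1-\beta)q(*)^2+(\beta-g)\varepsilon^2\lambda(N-1)^2 .$$
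So it is positive definite on that subspace for small $\varepsilon$. Fix such an $\varepsilon$, small enough that (17) still holds after adding $\varepsilon^2r_{N-1}^2$ to its left side. By the Schur complement, (19) is positive definite on the whole space for large $H$. Fix such an $H$.

*Step 3: admissibility.* For the constant sequence $R_+$, sum (19) along a sequence $\lambda$. The terms in $\tilde Y$ telescope, and $\tilde Y\succeq\beta I$ gives (8).

Now let $R_t=R_{\xi_t}$ for arbitrary signs $\xi_0,\dots,\xi_{T+N}$. Multiply $\lambda_t(j)$ by $\xi_{t+N-1-j}$ for $-1\le j\le N-2$, and multiply $\lambda_t(*)$ by $\xi_t$. This substitution turns (8) for the signs $\xi$ into (8) for the constant sequence. By Lemma 4, every sign sequence is admissible.

*Step 4: the lower bound.* Choose the signs independently and uniformly, and let $\mathcal F_t$ be generated by $\{\xi_s:s\le t+N-1\}$. For $1\le t<T$, define
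$$\lambda_t(j)=r_j\xi_{t+N-1-j}\quad(0\le j\le N-2),$$
$$\lambda_t(-1)=0,\qquad\lambda_t(N-1)=r_{N-1},\qquad\lambda_t(*)=\varepsilon r_{N-1}\xi_t .$$
Let $w_t(j)=\lambda_t(j)$ for $p\le j\le N-1$, and let the other coordinates of $w_t$ vanish. Then $\lambda$ is adapted and $w_t$ is $\mathcal F_{t-p}$-measurable, so (10) applies.

The newest sign is unpredictable, so $\mathbb E_{t-1}\lambda_t(0)=0$. All other coordinates of $\lambda_t$ are $\mathcal F_{t-1}$-measurable. Hence, for $2\le t<T$, the vector $\lambda_{t-1}-A^\top\mathbb E_{t-1}\lambda_t$ has entry $0$ at $-1$, entries $\pm(r_j-s_j)$ at $0\le j\le N-1$, and entry $\pm\varepsilon r_{N-1}$ at $*$. Also $\|\lambda_t\|_{G_t}^2=\sum_jm_j$. Therefore
$$\lim_{T\to\infty}\frac{\mathcal E(\lambda)}{T-1}=\sum_{j=0}^{N-1}\big[(r_j-s_j)^2+m_j\big]+\varepsilon^2r_{N-1}^2<h\sum_{j=p}^{N-1}r_j^2 .$$
For every choice of signs,
$$\sum_t\lambda_t^\top w_t=\sum_t\|w_t\|^2=(T-1)\sum_{j=p}^{N-1}r_j^2 .$$
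By (10), for large $T$ every policy has $\mathbb EJ>h^{-1}\sum_t\|w_t\|^2$. So some sign sequence forces a gain greater than $1/h$.

Part B gives $\Gamma\le1/h$ for every feasible $h>0$, and Part C gives $\Gamma\ge1/h$ for every $h>h^\star$. Undoing the normalization yields $\Gamma=\underline\alpha/h^\star$. ∎
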